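# Worst-Case Optimal Convergence Time of Quantized Gossip Averaging on Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Ishii proved an $O(n^3)$ bound on the mean convergence time of quantized gossip averaging on complete digraphs with $n$ nodes, and left general topologies open. We treat all strongly connected digraphs with uniformly activated edges, where the nodes are anonymous and a sender does not learn which of its edges is used. Every algorithm that passes nonnegative surpluses is shown to need exponential mean time on some digraphs of out-degree two. We then give an algorithm with private coins that reaches average consensus almost surely in mean time $O(n^3)$, which is optimal in the worst case. It needs no knowledge of the network and, for a fixed range of initial states, never uses more than $O(\log^2 n)$ bits per node. If a bound $N\ge n$ is known and coins of arbitrary bias are available, $O(\log\log N)$ bits suffice for polynomial mean time.

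## I. INTRODUCTION

In *quantized averaging*, each node of a network starts with an integer, and all nodes must end with the floor or the ceiling of the initial average. When activated neighbors can exchange values, pairwise updates that preserve the sum achieve this in polynomial time [3]. One-way links do not permit such updates. Cai and Ishii [2] therefore introduced *surplus* variables, which record state changes and travel along activated edges. This yields almost sure average consensus on every strongly connected digraph.

The speed of this approach was studied in [1]. For complete digraphs, and for a variant in which a receiver may return a surplus, the mean convergence time is $O(n^3)$. That paper asks for bounds on general digraphs, and for their relation to the Laplacian spectrum.

In this paper we determine the order of the best possible worst-case time, using one-way transmissions only. Edges are activated uniformly and the range of initial states is fixed. The results are as follows.

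1. Passing nonnegative surpluses takes exponential mean time on some digraphs, whatever the update rule. On each digraph we give a lower bound by a hitting time, and a spectral lower bound on the time to clear bounded signed surpluses (Theorem 1).
2. With private coins and no knowledge of the network, every node can obtain the exact average in polynomial mean time, using $O(\log n)$ bits (Theorem 2).
3. With $O(\log^2 n)$ bits, average consensus is reached in mean time $O(|\mathcal E|(D+n^\varepsilon))$, where $|\mathcal E|$ is the number of edges, $D$ is the diameter, and $\varepsilon\in(0,1]$ is fixed. This is $O(n^3)$, and every algorithm needs $\Omega(n^3)$ on some digraph. This is our main result (Theorem 3).
4. Given a bound $N\ge n$ and coins of arbitrary bias, polynomial mean time is possible with $O(\log\log N)$ bits (Theorem 4).

The difficulty is to combine speed with zero error probability and bounded memory. A node with bounded memory cannot keep improving a statistical estimate, and the available error-free fallback takes exponential time. Moreover, a node that does not know $n$ does not know how much memory it may use. We run three procedures together, each slower and more reliable than the one before. A node enlarges its memory only after obtaining a proof that the network is large.

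Our work is related to several lines of research. Polynomial bounds with small memory are known for bidirectional networks [4]–[6]. For digraphs, [7] gives a polynomial bound for synchronous nodes that can both broadcast and address individual out-neighbors. The general bounds for push-sum on digraphs are exponential [8]. Spreading minima of random numbers estimates aggregates quickly, but with a positive probability of error [9]–[12].

We use several existing ideas. Sampling by minimum priority is from [9], [10], and summation by merging tokens appears in [13], [14]. Our communication model is the immediate transmission model of [15], without its restriction to finitely many states. Phase clocks, restarts at increasing levels, and the pairing of a fast protocol with a slow correct one are standard for population protocols [16], [17]. The use of very small transition probabilities to save memory goes back at least to [18].

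### A. Setup and Organization

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $n\ge2$ nodes and no selfloops. At each time one edge $(j,i)$ is activated, with probability $p_{ji}>0$ and independently of the past.

*Assumption* 1. The digraph $\mathcal G$ is strongly connected.

*Assumption* 2. Every edge has activation probability $p:=1/|\mathcal E|$.

When $(j,i)$ is activated, node $j$ composes a message and updates its memory, without knowing which outgoing edge is used. Node $i$ then updates its memory from the message, without knowing which incoming edge was used. All nodes follow the same rules and have no identifiers. Unlike in [1], [2], they may toss private coins; our lower bounds allow this too. An algorithm *uses $b$ bits* if, in every execution, each message and the memory that each node keeps between activations fit in $b$ bits.

Node $i$ has an integer state $x_i(k)$ with $m\le x_i(0)\le M$. The integers $m,M$ are known, and $\Delta:=M-m\ge2$; otherwise the problem is trivial. Write $\bar x$ for the initial average and $\xi_i:=x_i(0)-m$. Define the set of average consensus states and the *convergence time* by

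$$\mathscr A:=\{x: x_i\in\{\lfloor\bar x\rfloor,\lceil\bar x\rceil\}\text{ for all }i\},\qquad T:=\inf\{k: x(l)\in\mathscr A\text{ for all }l\ge k\}.$$

If $\mathscr A$ is invariant, as in [1], then $T$ is its hitting time. Nodes are not required to detect convergence.

A *flooding period* starts at a given time. It ends as soon as, for every ordered pair of nodes, the edges of some path from the first node to the second have been activated in order. Let $F$ be its mean length. Every node receives a message during such a period. Hence each node is the receiver at any given step with probability at least $1/F$.

Section II treats surplus algorithms. Sections III and IV present the exact algorithm and its time-optimal extension. Section V reduces the memory, and Section VI concludes.

## II. CONVERGENCE TIME OF SURPLUS ALGORITHMS

### A. Problem Formulation

In a *surplus algorithm*, node $i$ has a real variable $s_i$ with $s_i(0)=0$. Before the edge at time $k$ is drawn, each node $j$ fixes an amount $q_j(k)$. This amount may depend on $\mathcal G$, on coins, and on the entire past. Activation of $(j,i)$ lowers $x_j+s_j$ by $q_j(k)$, raises $x_i+s_i$ by $q_j(k)$, and leaves all other such sums unchanged.

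The algorithm is *nonnegative* if always $x_j\ge m$ and $0\le q_j\le s_j$. The algorithm of [2] is of this kind, with $q_j=s_j$. The algorithm is *$B$-bounded* if always $|q_j|\le B$. The variant in [1] uses reverse edges and is not covered.

For integer $\bar x$, let $T_0$ be the first time at which $x\in\mathscr A$ and $s=0$. For a nonnegative algorithm, $x\in\mathscr A$ forces $s=0$, so $T\ge T_0$. For signed surpluses we bound $T_0$ itself, since any algorithm could formally set $s_i=x_i(0)-x_i$.

Define the Laplacian by $(Lf)_j:=\sum_i p_{ji}(f_j-f_i)$. Consider a particle that crosses an edge whenever that edge is activated while the particle is at its tail. Let $H$ be its largest mean hitting time between two nodes.

*Theorem* 1. Let Assumption 1 hold.

(i) Every nonnegative surplus algorithm has $\mathbb E[T]\ge H/n$ for some initial state.

(ii) For each nonzero eigenvalue $\lambda$ of $L$, every $B$-bounded surplus algorithm has $\mathbb E[T_0]\ge 1/(nB|\lambda|)$ for some initial state with integer average.

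(iii) For each even $n\ge4$, there are a strongly connected digraph with out-degrees at most two and an initial state with the following property. Under Assumption 2, every nonnegative surplus algorithm has $\mathbb E[T]\ge2^{n/2-1}$, and every $B$-bounded one has $\mathbb E[T_0]\ge 2^{n/2-1}n/B$.

### B. Analysis of Convergence Time

*Proof of Theorem 1.* Fix distinct nodes $\alpha,\beta$. Give them initial states $m+2$ and $m$, respectively, and give all other nodes $m+1$. A nonnegative algorithm then satisfies $\sum_jq_j\le\sum_js_j\le n$ at all times.

We may assume $\mathbb E[T_0]<\infty$. For any vector $f$, the process $f^T(x+s)$ has bounded increments with conditional mean $-\sum_jq_j(Lf)_j$. At time $T_0$ every entry of $x+s$ equals $m+1$. Optional stopping therefore gives

$$f_\alpha-f_\beta=\mathbb E\Big[\sum_{k<T_0}\sum_jq_j(k)(Lf)_j\Big].\tag{1}$$

(i) Let $f_j$ be the mean hitting time of $\beta$ from $j$, with $\alpha,\beta$ chosen so that $f_\alpha=H$. Then $(Lf)_j=1$ for $j\ne\beta$, and $(Lf)_\beta\le0$. Thus (1) gives $H\le n\,\mathbb E[T_0]$.

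(ii) Let $Lf=\lambda f$, scaled so that $f_\alpha=1=\|f\|_\infty$ for some $\alpha$. The matrix $L$ has a positive left null vector $\pi$, and $\pi^Tf=0$. Hence $\operatorname{Re}f_\beta\le0$ for some $\beta$, and (1) gives $1\le nB|\lambda|\,\mathbb E[T_0]$.

(iii) Let $d=n/2$, and name the nodes $\pm1,\dots,\pm d$. Take the edge $(1,-1)$, the edges $(t,t-1)$ for $2\le t\le d$, the edges $(t,d)$ for $1\le t<d$, and their mirror images. There are $2n-2$ edges. Set

$$f_d=3\cdot2^{d-3},\qquad f_t=f_d-2^{d-1-t}\quad(1\le t<d),\qquad f_{-t}=-f_t.$$

Then $(Lf)_{\pm d}=\pm p$, and $Lf$ vanishes elsewhere. With $\alpha=d$ and $\beta=-d$, equation (1) gives $\mathbb E[T_0]\ge f_d/(pB)\ge2^{d-1}n/B$. For a nonnegative algorithm take $B=n$. ∎

## III. EXACT AVERAGING IN POLYNOMIAL TIME

### A. Problem Formulation

We now present the exact averaging (**EA**) algorithm. Its nodes copy partial sums, which lets them spread at the speed of flooding. They must then ensure that no initial state is counted twice.

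A *tally* is a pair $(c,\sigma)$, and $c$ is its *count*. It is *valid* if $\sigma=\sum_{i\in S}\xi_i$ for some set $S$ of $c$ nodes. Tallies are added componentwise and ordered lexicographically. The largest valid tally is the *full* tally $(n,\sum_i\xi_i)$.

Node $i$ stores $\xi_i$ and the following variables:

- a token $w_i$ and a best tally $b_i$, both initially $(1,\xi_i)$;
- a round number $r_i$, a running tally $t_i$, and a flag, initially $1$, $(0,0)$, and *unsigned*;
- a size counter $y_i$, initially $0$.

It also has a private random ticket $u_i\ge1$, with $\mathbb P[u_i=c]=1/(c(c+1))$. To *enter* a round means to set $r_i$ to its number, set $t_i=(0,0)$, and become unsigned.

When $(j,i)$ is activated, node $j$ sends $(w_j,b_j,r_j,t_j,y_j)$ and sets its own token to $(0,0)$. Node $i$ applies the following rules in order.

**(R1)** Add the received token to $w_i$.

**(R2)** Set $y_i:=\max\{y_i,y_j\}$. If now $u_i=y_i+1$, increase $y_i$ by one.

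**(R3)** If $r_j>r_i$, enter round $r_j$. If now $r_j=r_i$, set $t_i:=\max\{t_i,t_j\}$.

**(R4)** If unsigned, then with probability $2^{-r_i}$ *sign*: add $(1,\xi_i)$ to $t_i$ and become signed.

**(R5)** Set $b_i:=\max\{b_i,b_j,w_i,t_i\}$. With $b_i=(c,\sigma)$, set $x_i:=m+\lfloor\sigma/c\rfloor$ and $z_i:=\max\{y_i,c\}$.

**(R6)** If $r_i<(z_i+1)^4$, then with probability $4^{-r_i}$ enter round $r_i+1$.

A round produces the full tally if the signatures are well separated in time. The number $z_i$ is a certified lower bound on $n$, and it limits the number of rounds. The tokens guarantee progress when the random choices fail.

Node $i$ stores only $\min\{u_i,y_i+2\}$. It extends this value as $y_i$ grows, using $\mathbb P[u_i=c\mid u_i\ge c]=1/(c+1)$. In the analysis we regard the tickets as drawn at time zero. All draws can be made from fair bits with $O(\log n)$ bits of workspace.

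Let $T_e$ be the first time at which every $b_i$ is full, and write $\|W\|:=\mathbb E[W^2]^{1/2}$.

*Theorem* 2. Let Assumptions 1 and 2 hold. The **EA** algorithm uses $O(\log(n\Delta))$ bits, and for every initial state,

$$\mathbb E[T]\le\|T_e\|=O(n^2F^2)=O(n^8).$$

From time $T_e$ on, every node holds $n$ and $\bar x$ exactly, and no sequence of activations changes these values.

### B. Preliminaries on Waiting Times

The first two lemmas are proved in the Appendix.

*Lemma* 1. Under Assumptions 1 and 2, $F=O(|\mathcal E|(D+\log n))=O(n^3)$. On the complete digraph, $F=O(n\log n)$.

Call a stopping time *$\tau$-bounded* if at every time, given the past, its mean remaining duration is at most $\tau$. For example, the end of a flooding period is $F$-bounded.

*Lemma* 2. Let $W$ be a stopping time.

(i) If $W$ is $\tau$-bounded, then $\|W\|\le\sqrt2\,\tau$.

(ii) If an event has conditional probability at most $q$ at each step, then it occurs within the first $W$ steps with probability at most $q\,\mathbb E[W]$.

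Both statements also apply, conditionally on the past, to waits that begin at a stopping time.

The next lemma bounds the time to form a token of count $c$. The exponent in the bound depends on $c$ only.

*Lemma* 3. For $2\le c\le n$, the time until some token has count at least $c$ is $2nc\,p^{-2c}$-bounded.

*Proof.* The token counts sum to $n$. While all are below $c$, more than $n/c$ nodes hold nonempty tokens. By strong connectivity, each of these nodes reaches at least $c$ nodes within distance $c-1$. Two of these sets must intersect. Moving the two tokens in turn to a common node causes a merger within $2c$ activations. Thus each block of $2c$ steps contains a merger with conditional probability at least $p^{2c}$. Fewer than $n$ mergers can occur. ∎

### C. Analysis of Convergence Time

*Lemma* 4. In every execution, all tallies are valid, $z_i\le n$, and $r_i\le(n+1)^4$.

*Proof.* The tokens represent a partition of $\mathcal V$. By induction on time, a running tally of round $r$ represents a set of nodes that have already signed in round $r$. A node signs at most once per round, so **(R4)** preserves validity. Taking maxima also preserves it. A size counter can reach $c$ only if each of $1,\dots,c$ is the ticket of some node, so $y_i\le n$. The last claim follows from **(R6)**. ∎

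This proves the memory bound and the last sentence of Theorem 2. Let $V$ be the first time at which some $b_i$ is full. Let $\tau_r$ be the first time at which some node is in round $r$.

*Lemma* 5. Given the past at a finite time $\tau_r$, the probability that $\tau_{r+1}<V$ is at most $2nF2^{-r}$.

*Proof.* Consider two bad events.

The first is that a signature of round $r$ occurs during the flooding period that follows the previous signature of that round. By Lemma 2(ii), its probability is at most $(n-1)F2^{-r}$.

The second is that round $r+1$ begins no later than the $n$th signature of round $r$. Let $W$ be the time from $\tau_r$ until all nodes have signed or round $r+1$ begins. Unless this has already happened, all nodes are in round $r$ after one flooding period. Each unsigned node then signs with probability at least $2^{-r}/F$ per step. Hence $\mathbb E[W]\le F+n2^rF$. By Lemma 2(ii), the second event has probability at most $4^{-r}\mathbb E[W]\le(n+1)F2^{-r}$.

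If neither event occurs, induction shows that the $l$th signature creates a tally of count $l$. In that case $V\le\tau_{r+1}$. ∎

*Proof of Theorem 2.* Let $\zeta:=\lceil n^{1/4}\rceil$, and let $W_0$ be the first time at which all $z_i\ge\zeta$. Condition on the tickets.

If each of $1,\dots,\zeta$ is a ticket, then every flooding period raises $\max_iy_i$ until it reaches $\zeta$. So $W_0$ is $(\zeta+1)F$-bounded. The other case has probability at most

$$\zeta e^{-n/(\zeta(\zeta+1))}=e^{-\Omega(\sqrt n)}.$$

In that case $W_0$ is $(2n\zeta p^{-2\zeta}+F)$-bounded by Lemma 3. Since $p\ge n^{-2}$, this bound is $e^{O(n^{1/4}\log n)}$. Lemma 2(i) now gives $\|W_0\|=O(\zeta F)$.

After $W_0$, the condition in **(R6)** holds in every round $r\le n$. Consequently the wait

$$W_r:=(\tau_{r+1}-\max\{\tau_r,W_0\})^+,\qquad 1\le r\le n,$$

is $(F+4^r)$-bounded. Let $W'$ be the wait from $\tau_{n+1}$ until a token is full. It is $2n^2p^{-2n}$-bounded by Lemma 3. We have

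$$V\le W_0+\sum_{r=1}^n\mathbf 1_{\{\tau_r<V\}}W_r+\mathbf 1_{\{\tau_{n+1}<V\}}W'.$$

Each indicator is determined when the corresponding wait begins. With $\theta_r:=\mathbb P[\tau_r<V]$, the triangle inequality and Lemma 2(i) yield

$$\|V\|\le O(\zeta F)+\sum_{r=1}^n\sqrt{2\theta_r}\,(F+4^r)+\sqrt{2\theta_{n+1}}\cdot2n^{4n+2}.\tag{2}$$

Put $r_0:=\lceil\log_2(2nF)\rceil=O(\log n)$. Repeated use of Lemma 5 gives

$$\theta_{r_0+l+1}\le2^{-l(l+1)/2}\qquad(l\ge0).$$

Hence the sum in (2) is $O(r_0F+4^{r_0})=O(n^2F^2)$. The last term is $O(1)$, because $\theta_{n+1}=2^{-\Omega(n^2)}$. Finally, $T_e$ exceeds $V$ by at most one flooding period. ∎

## IV. AVERAGING IN OPTIMAL TIME

### A. Problem Formulation

The fast averaging (**FA**) algorithm runs **EA** in the background and meanwhile displays a sampled estimate. Fix $\varepsilon\in(0,1]$, and let $K:=\lceil8/\varepsilon\rceil$.

Node $i$ has a further private integer $g_i\ge0$, with $\mathbb P[g_i\ge l]=2^{-l}$. As with the ticket, only the part needed so far is generated and stored. The node also has a level $\ell_i$, a list, and a switch.

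To *enter level* $\ell$, the node sets $\ell_i=\ell$, turns its switch off, and draws a fresh list of $200\Delta^2\ell$ pairs. Each pair consists of an independent uniform *priority* in $\{1,\dots,4\Delta\cdot16^\ell\}$, followed by the *value* $\xi_i$. Every node enters level 1 at time zero.

A sender adds its level and list to the message. After its **EA** update, the receiver applies these rules.

**(S1)** Let $\ell:=\max\{\ell_j,\min\{g_i,\lfloor K\log_2(y_i+1)\rfloor\}\}$. If $\ell>\ell_i$, enter level $\ell$.

**(S2)** If now $\ell_i=\ell_j$, replace each list entry by the lexicographic minimum of that entry and the corresponding received entry.

**(S3)** With probability $2^{-32\ell_i}$, turn the switch on.

**(S4)** If the switch is on, let $x_i$ be the state computed by **EA**. Otherwise let $x_i$ be $m$ plus the mean of the list values, rounded to a nearest integer.

Here is our main result.

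*Theorem* 3. Let Assumptions 1 and 2 hold.

(i) Under **FA**, almost surely every $x_i$ eventually stays at $\lfloor\bar x\rfloor$. For fixed $\Delta$ and $\varepsilon$, the algorithm uses $O(\log^2n)$ bits. For every initial state,

$$\mathbb E[T]=O\big(F+n^\varepsilon\min\{F,|\mathcal E|\}\big)=O\big(|\mathcal E|(D+n^\varepsilon)\big)=O(n^3),$$

with constants depending only on $\varepsilon$.

(ii) For $n\ge4$ and $1\le d\le n/2$, there are strongly connected digraphs of diameter $d+1$ on which every algorithm has $\mathbb E[T]\ge d|\mathcal E|/2$ for some initial state. Their number of edges can have any order between $n$ and $n^2$. The bound holds even with identifiers, unlimited memory, and knowledge of $\mathcal G$.

Thus the optimal worst-case mean convergence time over strongly connected digraphs is $\Theta(n^3)$.

### B. Proof of the Upper Bound

By Lemma 4, no level exceeds $K\log_2(n+1)$. This gives the memory bound.

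Let $y^*$ be the largest $c\ge0$ such that each of $1,\dots,c$ is a ticket. All size counters converge to $y^*$. Hence all levels converge to

$$\ell^*:=\max\big\{1,\min\{\max_ig_i,\lfloor K\log_2(y^*+1)\rfloor\}\big\},$$

which depends only on the vectors $u$ and $g$.

Let $T_1$ be the end of two consecutive flooding periods that start when the first node enters level $\ell^*$. From $T_1$ on, every node holds the entrywise minimum of the $n$ lists drawn at that level. Let $T_2$ be the first time from $T_1$ on at which all switches are on. Then

$$\mathbb E[T_2-T_1\mid u,g]\le nF\,2^{32\ell^*}.\tag{3}$$

The switches stay on after $T_2$, so almost sure convergence follows from Theorem 2.

Let $\mathcal W$ be the event that the final list gives a state outside $\{\lfloor\bar x\rfloor,\lceil\bar x\rceil\}$. Let $\mathcal P$ be the event that some switch is turned on at level $\ell^*$ by time $T_e$. After $T_1$, a wrong state can come from the list only on $\mathcal W$ and before $T_2$. It can come from **EA** only on $\mathcal P$ and before $T_e$. Therefore

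$$T\le T_1+(T_2-T_1)\mathbf 1_{\mathcal W}+T_e\mathbf 1_{\mathcal P}.\tag{4}$$

*Lemma* 6. We have $\mathbb E[T_1]=O(F+n^\varepsilon\min\{F,|\mathcal E|\})$. Moreover, $\mathbb P[4^{\ell^*}<n]$ decays faster than every power of $n$.

*Proof.* Put $\eta:=\lceil n^{2/K}\rceil$ and $\rho:=\lceil n^{6/K}\rceil\le n$. Consider two conditions on $(u,g)$.

**(C1)** For every node $v$ and every $c\in\{1,\dots,\eta\}$, some node with ticket $c$ lies within distance $\rho$ from $v$.

**(C2)** $\max_ig_i\le\lfloor2\log_2n\rfloor$.

At least $\rho$ nodes lie within distance $\rho$ from any node. Thus **(C1)** fails with probability at most

$$n\eta\,e^{-\rho/(\eta(\eta+1))}\le n\eta\,e^{-n^{2/K}/6}.$$

Condition **(C2)** fails with probability at most $1/n$.

Suppose both hold. While $\max_iy_i=c<\eta$, this maximum increases once the value $c$ is delivered to a node with ticket $c+1$. By **(C1)**, that takes mean time at most $\min\{F,\rho|\mathcal E|\}$. Once the maximum reaches $\eta$, one flooding period delivers it to a node with the largest $g_i$. By **(C2)**, that node is then at level $\ell^*$. Hence

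$$\mathbb E[T_1\mid u,g]\le\eta\min\{F,\rho|\mathcal E|\}+3F.$$

For arbitrary $(u,g)$, waiting for the counters to reach $y^*\le n$ gives the bound $(n+3)F$. Since $\eta\rho=O(n^\varepsilon)$, the first claim follows.

Under **(C1)** we have $y^*\ge\eta$. So $4^{\ell^*}<n$ requires either that **(C1)** fails or that all $g_i<\frac12\log_2n$. The latter event has probability at most $e^{-\sqrt n/2}$. ∎

*Lemma* 7. If $4^{\ell^*}\ge n$, then $\mathbb P[\mathcal W\mid u,g]\le2e^{-25\ell^*}$.

*Proof.* Given $(u,g)$, the final list entries are independent. If ties between priorities were broken uniformly, each value would come from a uniformly chosen node. In a given entry, a tie has probability at most $\binom n2/(4\Delta\cdot16^{\ell^*})\le1/(8\Delta)$. So each value has expectation within $1/8$ of $\bar x-m$.

By Hoeffding's inequality, the list mean differs from its expectation by at least $1/4$ with probability at most $2e^{-25\ell^*}$. Otherwise it is within $3/8$ of $\bar x-m$. The rounded state is then at distance less than 1 from $\bar x$, so it equals $\lfloor\bar x\rfloor$ or $\lceil\bar x\rceil$. ∎

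It remains to bound the last two terms of (4). Consider first their contributions on the event $4^{\ell^*}\ge n$. Given $(u,g)$, the lists are independent of $T_1$ and $T_2$. By (3) and Lemma 7, the second term has conditional mean at most

$$2e^{-25\ell^*}nF\,2^{32\ell^*}\le2F\,(2^{34}e^{-25})^{\ell^*}\le2F.$$

The switch coins affect neither **EA** nor the levels. Given all other randomness, $\mathcal P$ therefore has probability at most $T_e2^{-32\ell^*}\le T_en^{-16}$. By Theorem 2, the third term contributes at most $n^{-16}\|T_e\|^2=O(1)$.

Finally, let $\delta:=\mathbb P[4^{\ell^*}<n]$. By (3) and the Cauchy–Schwarz inequality, the two terms contribute at most $\delta n^{17}F+\sqrt\delta\,\|T_e\|$ on this event. This is $O(1)$ by Lemma 6. Lemmas 1 and 6 now give Theorem 3(i). ∎

### C. Proof of the Lower Bound

Take a set $S$ of $n-d$ nodes, with one node $o$ joined in both directions to all the others. Add any further edges inside $S$. Attach a directed cycle $o\to v_1\to\dots\to v_d\to o$. The resulting digraph has diameter $d+1$.

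Compare two initial states. In the first, all nodes start at $m$. In the second, the nodes of $S$ start at $M$ and the others at $m$, so the average is at least $m+1$. Use the same activations and coins in both executions, and call their convergence times $T'$ and $T''$.

Let $W$ be the first time by which the edges $(o,v_1),\dots,(v_{d-1},v_d)$ have been activated in order. Then $\mathbb E[W]=d|\mathcal E|$. Before $W$, node $v_d$ has the same state in both executions. From $\max\{T',T''\}$ on, its two states differ. Hence $T'+T''\ge W$, which proves Theorem 3(ii). Taking $d=\lfloor n/2\rfloor$ and $S$ complete gives $\Omega(n^3)$. ∎

*Remark* 1. On the complete digraph, Theorem 3 gives mean time $O(n^{1+\varepsilon}\log n)$. On any digraph, the optimal bound concerns the time after which the state stays in $\mathscr A$. A node may still move from $\lceil\bar x\rceil$ to $\lfloor\bar x\rfloor$ later, when its switch turns on.

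## V. POLYNOMIAL TIME WITH DOUBLY LOGARITHMIC MEMORY

### A. Problem Formulation

The nodes above can count to $n$. We show that polynomial time does not require this ability, under two additional provisions. The nodes know a bound $N\ge n$, and they can toss coins with probabilities as small as $2^{-O(N^4)}$. The workspace needed to simulate such coins by fair bits is not counted. In this section $\Delta$ is fixed, and constants may depend on it.

*Theorem* 4. For every $N\ge4$ there is an algorithm with such coins that uses $O(\log\log N)$ bits and has the following property. Whenever $n\le N$ and Assumptions 1 and 2 hold, almost surely every $x_i$ eventually stays at $\lfloor\bar x\rfloor$, and $\mathbb E[T]=O(n^{54})$. The constant does not depend on $N$.

We have not tried to reduce the exponent. The algorithm recomputes $\lfloor\bar x\rfloor$ in $O(\log N)$ increasingly reliable stages. It then hands over to the following slow procedure, which runs from the start and is given in the Appendix.

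*Lemma* 8. There is a deterministic algorithm using $O(\log\log N)$ bits whose estimates $e_i$ all equal $\lfloor\bar x\rfloor$ from a time $T_s$ on, where $\|T_s\|=2^{O(n^4)}$.

Put $J:=46$, $\Lambda_a:=2^{2^a}$, and $A:=\lceil\log_2(C'N^4)\rceil$, where $C'$ is a sufficiently large constant.

*Stages.* Node $i$ has a counter $\kappa_i\in\{0,\dots,JA\}$, initially 0, and is in stage $a=\lfloor\kappa_i/J\rfloor+1$. A receiver first takes the maximum of its counter and the sender's. As its last action, if it is in a stage $a\le A$, it increases its counter with probability $\Lambda_a^{-9}$. In stage $A+1$ it displays $x_i=e_i$.

On entering a stage $a\le A$, a node keeps $x_i$ and restarts the clock and program below, with $\Lambda=\Lambda_a$. It ignores clocks and registers from other stages.

*Clock.* The clock starts at 0. A receiver adopts the sender's clock if that clock is ahead. It then *ticks*, increasing its clock by one, with probability $\Lambda^{-3}$. Clocks are stored modulo $2J$, and differences are read in $(-J,J]$.

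Each block of $2J$ consecutive clock values is a *slot*. On entering a slot, a node writes a contribution into a register. It takes the maximum with registers received from the same slot, and reads the result on leaving the slot.

*Program.* Node $i$ starts with the working value $x_i(0)$ and repeats the following steps.

**(P1)** Use two slots to learn the largest and smallest working values. If they differ by at most one, set $x_i$ to the smallest and halt the program. The clock keeps running.

**(P2)** Otherwise elect one holder of the largest value and one holder of the smallest. They replace their working values by the ceiling and the floor, respectively, of the mean of these two values.

An election consists of $J$ heats. In each slot of a heat, every remaining candidate signals with probability $\Lambda^{-2}$. The heat ends with the first slot that contains a signal, and only the signalling candidates remain.

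The counter needs $O(\log\log N)$ bits. The clock and program need $O(1)$ bits.

### B. Analysis of Convergence Time

Measure a stage from the first entry of a node into it until the first entry into the next stage. Stage $a$ *succeeds* if it lasts more than $\Lambda_a^8$ steps and, within its first $\Lambda_a^8$ steps, every node halts with $x_i=\lfloor\bar x\rfloor$.

*Lemma* 9. There is a constant $C$ such that every stage $a\le A$ with $\Lambda=\Lambda_a\ge Cn^3$ fails with probability $O(\Lambda^{-38})$.

*Proof.* Ending the stage requires $J$ successful counter coins. This happens within $\Lambda^8$ steps with probability at most $\Lambda^{-J}$. Suppose it does not happen.

Attach an independent tick coin to each of the first $\Lambda^8$ steps. We require three properties of the windows of consecutive steps in this range.

1. Each window of length $\Lambda^2$ contains a flooding period.
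2. Each window of length $\Lambda^2$ contains fewer than $J$ successful tick coins.
3. Each window of length $\Lambda^4$ contains a successful tick coin.

Choose $C$ so that $\Lambda\ge2F$. By Markov's inequality, a block of $\Lambda$ steps then contains a flooding period with probability at least $1/2$. For a given window, the three properties therefore fail with probabilities at most $2^{-\Lambda}$, $\Lambda^{-J}$, and $e^{-\Lambda}$. All of them hold except with probability $O(\Lambda^{8-J})$.

Assume they hold. View the clocks as integers, with value 0 at nodes that have not yet entered the stage. Over $\Lambda^2$ steps, the smallest clock catches up with the previous largest one, while the largest increases by less than $J$. So clocks always differ by less than $J$, and their residues are interpreted correctly.

Within $\Lambda^2$ steps of the first entry into a slot, all nodes have entered it. No node leaves it within $2\Lambda^2$ steps of that first entry. Thus every node reads the true maximum contribution. The largest clock also increases at least once every $\Lambda^2+\Lambda^4$ steps, so all nodes complete $\Omega(\Lambda^4)$ slots.

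A heat leaves more than one candidate with probability at most $n\Lambda^{-2}\le\Lambda^{-1}$. Hence an election fails with probability at most $\Lambda^{-J}$. A heat takes more than $\Lambda^3$ slots with probability at most $e^{-\Lambda}$.

Each correct execution of **(P2)** preserves the sum of the working values. It lowers the sum of their squared distances from $m$, which starts at no more than $n\Delta^2$, by at least two. So, except with probability $O(n\Lambda^{-J})$, the program halts correctly within $O(n\Lambda^3)$ slots. That many slots are available when $C$ is large. ∎

*Proof of Theorem 4.* All nodes almost surely reach stage $A+1$, so convergence follows from Lemma 8.

For $a\le A$, let $R_a$ be the time at which stage $a$ ends. Let $R_{A+1}$ be the first time at which all nodes are in stage $A+1$. The wait for each increase of the largest counter in stage $a$ is $(F+\Lambda_a^9)$-bounded. Hence $\|R_a\|=O(aF+\Lambda_a^9)$ for $a\le A+1$.

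Let $b\le A$ be the last stage that fails, with $b=0$ if none fails. If $b<A$, all states are correct by time $R_{b+1}$, and later successful stages keep them correct. In that case the handover occurs after time $\Lambda_A^8$. In all cases,

$$T\le R_{b+1}+T_s\mathbf 1_{\{b=A\}}+T_s\mathbf 1_{\{T_s>\Lambda_A^8\}}.\tag{5}$$

Let $a_1$ be the first stage with $\Lambda_{a_1}\ge Cn^3$. Then $\Lambda_{a_1}=O(n^6)$, and $a_1\le A$ for large $C'$. Using $\Lambda_{a+1}=\Lambda_a^2$, Lemma 9, and the Cauchy–Schwarz inequality,

$$\mathbb E[R_{b+1}]\le\mathbb E[R_{a_1}]+\sum_{a=a_1}^A\|R_{a+1}\|\,O(\Lambda_a^{-19})=O(n^{54})+\sum_{a=a_1}^AO(\Lambda_a^{-1}).$$

The other two terms of (5) have means $O(\|T_s\|\Lambda_A^{-19})$ and $O(\|T_s\|^2\Lambda_A^{-8})$. Both are $O(1)$, because $\Lambda_A\ge2^{C'N^4}$. ∎

## VI. CONCLUSIONS

Under uniform edge activation and with private coins, the optimal worst-case mean time for quantized averaging by one-way gossip on strongly connected digraphs is $\Theta(n^3)$. It is attained with probability-one correctness, no knowledge of the network, and polylogarithmic memory for a fixed range of initial states. Algorithms that pass nonnegative surpluses need exponential time in the same model.

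Our upper bounds use coins and uniform activation, and it would be useful to remove either requirement. We have also not determined whether memory independent of $n$ is compatible with polynomial time in this model.

## APPENDIX

*Proof of Lemma 1.* Fix a shortest path for each ordered pair of nodes. At each step, the next required edge of a given path is activated with probability $p$. If $kp\ge2D$, a Chernoff bound shows that the path is unfinished after $k$ steps with probability at most $e^{-kp/8}$. A union bound over the pairs, summed over $k$, gives the first claim.

On the complete digraph, information from one node reaches all nodes in mean time $\sum_{l=1}^{n-1}n(n-1)/(l(n-l))=O(n\log n)$. By reversing time and edges, gathering information from all nodes at one node takes the same mean time. Gathering followed by spreading completes a flooding period. ∎

*Proof of Lemma 2.* For (i), use $W^2\le2\sum_{k\ge0}(W-k)^+$ and $\mathbb E[(W-k)^+]\le\tau\,\mathbb P[W>k]$. For (ii), the expected number of occurrences is at most $\sum_{k\ge0}q\,\mathbb P[W>k]$. ∎

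*Proof of Lemma 8.* Node $i$ has a height $h_i$, a load that may be blank, and at most one *carrier*, which holds an integer. Initially its height is 0, its load is blank, it has a carrier with value $x_i(0)$, and $e_i=x_i(0)$. A sender transmits its height and hands over its carrier, if it has one.

If $h_j>h_i$, the receiver first adopts $h_j$, discards its own carrier, and resets its load to $x_i(0)$. It then treats an arriving carrier as follows.

- If $h_j<h_i$, it discards that carrier.
- If $h_j=h_i$ and it has a carrier, it increases $h_i$ by one. It replaces both carriers by a new one with value $x_i(0)$, and makes its load blank.
- Otherwise it keeps the carrier. If its load is not blank, the carrier value and the load become the floor and the ceiling, respectively, of their mean. It then sets $e_i$ to the carrier value.

At most $n/2^h$ carriers are ever created at height $h$. So $h_i\le\log_2n$, which gives the memory bound.

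We show that $O(n^3)$ suitable activations make the estimates permanently correct, from any reachable configuration. While two carriers have the largest height, at most $n$ activations raise that height. After at most $\log_2n$ such increases, only one carrier has the largest height. It is the only one ever created at that height, because a carrier disappears only if a greater height exists or is created.

Send this carrier on a tour of all nodes, which takes at most $n^2$ activations. Afterwards all heights agree and no other carrier remains. The carrier value and the $n-1$ nonblank loads sum to $n\bar x$.

Each later visit either preserves the multiset of these $n$ values or lowers the sum of their squared distances from $m$ by at least two. After a tour with no decrease, the carrier holds the minimum. If the values still differ by two or more, the next tour causes a decrease. Hence, after $O(n\Delta^2)$ tours, the values differ by at most one and the carrier holds $\lfloor\bar x\rfloor$. One more tour sets all estimates, which then never change.

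It follows that $T_s$ can be taken $O(n^3)p^{-O(n^3)}$-bounded. Lemma 2(i) completes the proof. ∎
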